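\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\tv}[1]{\left\|#1\right\|_{TV}}

\begin{document}
\title[Ergodicity of annealing via landscape modification]{A short proof of ergodicity for annealing via landscape modification, and a correction to its mixing time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi and Zhang sample from $\mu\propto e^{-\mcH}$ on a finite set by running a Metropolis-Hastings chain on a flattened landscape, while a penalty parameter $\alpha_t$ that governs the flattening is sent to zero. Their main result on this algorithm has three parts: weak ergodicity, strong ergodicity, and a polynomial mixing time bound under a logarithmic schedule.

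First, we prove both ergodicity statements, under weaker hypotheses, by a compactness argument on one time interval of unit length. No spectral gap, critical height or convergence rate is needed, and the resulting condition on the schedule is necessary as well as sufficient.

Next, we show by a two-state example that the third part is false as stated. We prove a corrected version under the original hypotheses: the claimed bound holds for the distance between two copies of the chain, while the distance to $\mu$ is of order $1/\ln t$ whenever the landscape is modified at all.

Finally, for the Ising and Potts models to which the bound was applied, we show that the mixing time on $N$ vertices is at least $e^{\Omega(N^2)}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Metropolis-Hastings (MH) chain for a Gibbs distribution $\mu\propto e^{-\mcH}$ is slow when high energy barriers separate the wells of $\mcH$. \emph{Landscape modification} lowers the barriers by compressing all energies above a threshold $c$, to a degree set by a penalty parameter $\alpha$. The method goes back to the annealed diffusion of \citet{FQG97} and was developed for MH chains by \citet{C20}. Since it changes the stationary distribution, \citet{CZ21} let $\alpha=\alpha_t$ decrease to zero. Their Theorems 5.1, 5.2 and 5.3 assert, respectively, that the resulting chain follows its instantaneous stationary distribution, that it converges to $\mu$, and that it mixes in polynomial time under a logarithmic schedule.

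Their proof of ergodicity has four ingredients. The critical height estimate of \citet{HS88} bounds the spectral gap. A computation bounds the time derivative of the Gibbs distribution. These two bounds are inserted into a criterion of \citet{Gidas85}, which rests on a differential inequality. Last, the bias is estimated separately.

More elementary approaches to non-homogeneous chains are known. \citet{JI88} treat convergent generators, which covers strong ergodicity here. For slowly varying kernels one can freeze the kernel over a long time window and balance the perturbation error against a convergence rate valid for all frozen kernels. This is done in discrete time by \citet{RR07}, for kernels with a common stationary distribution, and by \citet{W20}, using coefficients of ergodicity. These are the arguments closest to ours. We also freeze the generator, but only for one unit of time, and at moments when the error is asymptotically largest. The strict triangle inequality then replaces every rate estimate. Passing to a limiting homogeneous equation in this way is an idea borrowed from the invariance principle of \citet{L60}; see \citet{BBC17} for a related use of limiting dynamics for Markov chains.

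Our contributions are the following.
\begin{itemize}
\item \textbf{A short proof of weak and strong ergodicity.} Theorem \ref{thm:ergodic} contains Theorems 5.1 and 5.2 of \citet{CZ21} at full strength, and adds a converse. None of the four ingredients above is used, nor is the convergence theorem for homogeneous chains.

\item \textbf{A counterexample to the mixing time bound, and a corrected bound.} We do not prove their Theorem 5.3 as stated, because it is false (Proposition \ref{prop:counter}). Theorem \ref{thm:corrected} shows what survives under the same hypotheses and identifies the true rate.

\item \textbf{Torpid mixing for the Ising and Potts models.} Theorem \ref{thm:spin} shows that the rapid mixing assertions in their Theorems 6.1(2), 6.2(2) and 6.3(1) fail too, even at fixed accuracy.
\end{itemize}

Section \ref{sec:prelim} defines the chain. Section \ref{sec:main} states the model-independent results and then proves them, and Section \ref{sec:apps} treats the spin systems. The ergodicity proof needs only Sections \ref{sec:prelim} and \ref{subsec:ergodic}. We do not discuss the constant-penalty estimator of \citet{CZ21}.

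\subsection{Notations}

We write $a_+=\max\{a,0\}$ and $a\vee b=\max\{a,b\}$. A signed measure $r$ on a finite set is a row vector, with $r(g)=\sum_x r(x)g(x)$ and $\tv{r}=\frac12\sum_x|r(x)|$. Absolute values, quotients and inequalities of vectors are taken entrywise. A prime denotes a time derivative, and $a_t\sim b_t$ means $a_t/b_t\to1$.

\section{Preliminaries}\label{sec:prelim}

Let $\mcX$ be a finite set with at least two elements, and let $Q$ be a symmetric irreducible generator on $\mcX$. Let $\mcH:\mcX\to\mathbb{R}$ have extreme values $\mcH_{\min}$ and $\mcH_{\max}$. Put $D=\mcH_{\max}-\mcH_{\min}$ and $\mu\propto e^{-\mcH}$.

\begin{definition}[MH generator]
For a strictly positive probability vector $\rho$, let $M[\rho]$ be the generator with off-diagonal entries
$$M[\rho](x,y)=Q(x,y)\min\{1,\rho(y)/\rho(x)\}.$$
\end{definition}

The map $\rho\mapsto M[\rho]$ is bounded and continuous. Write $M=M[\rho]$. As $\rho(x)M(x,y)$ is symmetric in $x$ and $y$, the generator $M$ is reversible for $\rho$, and $\rho M=0$. All entries of the stochastic matrix $e^M$ are positive, because $e^M=e^{-\gamma}\sum_{j\ge0}(M+\gamma I)^j/j!$ and $M+\gamma I$ is non-negative and irreducible for large $\gamma$.

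\subsection{The modified landscape and the annealed chain}

\begin{definition}[Landscape-modified Hamiltonian]
Fix a non-decreasing $f:[0,\infty)\to[0,\infty)$ and a threshold $c\in[\mcH_{\min},\mcH_{\max}]$. For $\alpha\ge0$ set
$$\mcH_\alpha(x)=\int_{\mcH_{\min}}^{\mcH(x)}\frac{dv}{1+\alpha f((v-c)_+)},\qquad \mu_\alpha\propto e^{-\mcH_\alpha}.$$
\end{definition}

These are the objects $\mcH^f_{1,\alpha,c}$ and $\mu^f_{1,\alpha,c}$ of \citet{CZ21}, and $\mu_0=\mu$. The function $\alpha\mapsto\mcH_\alpha(x)$ is continuous and non-increasing, with values in $[0,D]$. Thus $\alpha\mapsto\mu_\alpha$ is continuous and has a limit at infinity, and we obtain
\begin{equation}\label{eq:facts}
\mu_\alpha(x)\ge e^{-D}/|\mcX|,\qquad \alpha\mapsto\mu_\alpha\text{ is uniformly continuous on }[0,\infty).
\end{equation}

\begin{definition}[Annealed chain]
A schedule is a Borel function $t\mapsto\alpha_t\in[0,\infty)$. Put $\rho_t=\mu_{\alpha_t}$ and $M_t=M[\rho_t]$. The annealed chain is the Markov chain with generator $M_t$ at time $t$. We denote its transition matrices by $P_{s,t}$ and its law at time $t$ by $\nu_t=\nu_0P_{0,t}$.
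\end{definition}

The Kolmogorov equations $\partial_tP_{s,t}=P_{s,t}M_t$ and $\partial_sP_{s,t}=-M_sP_{s,t}$ hold in integrated form, and pointwise if the schedule is continuous. We also set
$$d(t)=\max_{x\in\mcX}\tv{P_{0,t}(x,\cdot)-\mu},\qquad t_{mix}(\varepsilon)=\inf\{t\ge0:\ d(t)\le\varepsilon\}.$$

\section{Time-dependent penalty $(\alpha_t)_{t\ge0}$}\label{sec:main}

We begin by characterizing the schedules for which the chain follows $\rho_t$.

\begin{theorem}[Weak and strong ergodicity]\label{thm:ergodic}
For any initial law $\nu_0$, we have $\tv{\nu_t-\rho_t}\to0$ as $t\to\infty$ if and only if
\begin{equation}\label{eq:slow}
\lim_{t\to\infty}\tv{\rho_{t+s}-\rho_t}=0\quad\text{for every }s\in[0,1].
\end{equation}
In particular:
\begin{enumerate}
\item\label{it:weak} if $\alpha'_t\to0$, then $\tv{\nu_t-\mu_{\alpha_t}}\to0$;
\item\label{it:strong} if $\alpha_t\to0$, then $\tv{\nu_t-\mu}\to0$.
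\end{enumerate}
\end{theorem}

Item \eqref{it:weak} is Theorem 5.1 of \citet{CZ21}, unbounded schedules included. Item \eqref{it:strong} is their Theorem 5.2 without the hypotheses that $\alpha_t$ is monotone and $\alpha'_t\to0$. The proof is in Section \ref{subsec:ergodic}.

We turn to their Theorem 5.3, which has the following setting.

\begin{assumption}[Quadratic $f$ and logarithmic schedule]\label{as:log}
Let $f(x)=x^2$ and $\delta=c-\mcH_{\min}$. Let $\mcM=C((\ln|\mcX|)\vee D)$, where $C$ is a large universal constant; any $C\ge15$ will do below. For some $K>0$ and $p=\pi K/\mcM$, the schedule is given by
\begin{equation}\label{eq:schedule}
\frac1{\alpha_t}=\beta_t=\frac{2}{3\pi}\ln\big(e^{3\pi/2}+pt\big),
\end{equation}
and the spectral gap $\lambda_t=\inf\{-\rho_t(gM_tg):\rho_t(g)=0,\ \rho_t(g^2)=1\}$ satisfies
\begin{equation}\label{eq:gap}
\lambda_t\ge Ke^{-\frac{3\pi}{2}\sqrt{\beta_t}},\qquad t\ge0.
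\end{equation}
\end{assumption}

For $\delta=\mathcal{O}(1)$, that theorem asserts
\begin{equation}\label{eq:claim}
d(t)=\mathcal{O}\big(|\mcX|e^{\mcM}e^{-\mcM\beta_t}\big),\quad\text{and hence}\quad t_{mix}(\varepsilon)=\mathcal{O}\Big(\frac{\mcM}{K}\,\varepsilon^{-\frac{3\pi}{2\mcM}}\Big).
\end{equation}
So $d(t)$ would decay at least like a power of $t$, and $t_{mix}(\varepsilon)$ would be at most polynomial in $1/\varepsilon$. Both conclusions fail, even if the implied constants may depend on the model.

\begin{proposition}[A two-state counterexample]\label{prop:counter}
Let $\mcX=\{0,1\}$, $Q(0,1)=Q(1,0)=1$, $\mcH(0)=0$, $\mcH(1)=2$, $c=1$ and $f(x)=x^2$. Use the schedule \eqref{eq:schedule} with any $p>0$. Then \eqref{eq:gap} holds with $K=1$, but for all $t\ge0$ and $\varepsilon>0$,
$$d(t)\ge\frac{\alpha_t}{60},\qquad t_{mix}(\varepsilon)\ge\frac{e^{\pi/(40\varepsilon)}-e^{3\pi/2}}{p}.$$
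\end{proposition}

This is proved in Section \ref{subsec:counter}. The bound \eqref{eq:claim} omits the bias $\tv{\rho_t-\mu}$, and the next result, proved in Section \ref{subsec:corrected}, restores it.

\begin{theorem}[Corrected mixing time under the logarithmic schedule]\label{thm:corrected}
Under Assumption \ref{as:log}, put
$$A_t=2e^{\delta/2}|\mcX|^{1/2}e^{\mcM}e^{-\mcM\beta_t},\qquad B_t=\frac1{\mcM}\,e^{-\frac{3\pi}{2}(\beta_t-\sqrt{\beta_t})}.$$
\begin{enumerate}
\item\label{it:merge} (Loss of memory) For all $x,y\in\mcX$ and $t\ge0$,
$$\tv{P_{0,t}(x,\cdot)-P_{0,t}(y,\cdot)}\le A_t.$$
Moreover, $A_t\le\varepsilon$ whenever $t\ge\frac{e^{3\pi}\mcM}{\pi K}\,\varepsilon^{-3\pi/(2\mcM)}$.

\item\label{it:track} (The error is close to the bias) For all $x\in\mcX$ and $t\ge0$, we have $\tv{P_{0,t}(x,\cdot)-\rho_t}\le A_t+B_t$, and therefore
$$\big|\,d(t)-\tv{\rho_t-\mu}\big|\le A_t+B_t.$$

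\item\label{it:rate} (Exact rate) Suppose $c<\mcH_{\max}$. Let $G=\frac13(\mcH-c)_+^3$ and $\kappa=\frac12\mu(|G-\mu(G)|)$. Then $\kappa>0$, and
$$d(t)\sim\frac{3\pi\kappa}{2\ln t}\quad(t\to\infty),\qquad \ln t_{mix}(\varepsilon)\sim\frac{3\pi\kappa}{2\varepsilon}\quad(\varepsilon\to0).$$
\end{enumerate}
\end{theorem}

If $c=\mcH_{\max}$, the landscape is not modified, $\mu$ is stationary, and item \eqref{it:merge} gives \eqref{eq:claim}. By item \eqref{it:rate}, this is the only case in which \eqref{eq:claim} is true.

\subsection{Proof of Theorem \ref{thm:ergodic}}\label{subsec:ergodic}

Assume \eqref{eq:slow} and let $\ell=\limsup_{t\to\infty}\tv{\nu_t-\rho_t}$. By compactness there are times $t_n\to\infty$ and probability vectors $\nu,\rho$ with
$$\tv{\nu_{t_n+1}-\rho_{t_n+1}}\to\ell,\qquad \nu_{t_n}\to\nu,\qquad\rho_{t_n}\to\rho.$$
By \eqref{eq:facts}, $\rho$ is strictly positive; put $M=M[\rho]$. By \eqref{eq:slow}, $\rho_{t_n+s}\to\rho$, and so $M_{t_n+s}\to M$, for each $s\in[0,1]$. Integrating the derivative of $s\mapsto\nu_{t_n+s}e^{(1-s)M}$ and using bounded convergence, we get
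$$\nu_{t_n+1}-\nu_{t_n}e^M=\int_0^1\nu_{t_n+s}(M_{t_n+s}-M)e^{(1-s)M}\,ds\longrightarrow0.$$
Since also $\rho_{t_n+1}\to\rho=\rho e^M$, the vector $r=\nu-\rho$ satisfies
$$\tv{re^M}=\ell\ge\tv{r}.$$
If $r\ne0$, then $r$ has entries of both signs. As $e^M$ has positive entries, $|re^M|<|r|e^M$ in every coordinate, and summing gives $\tv{re^M}<\tv{r}$, a contradiction. Hence $r=0$ and $\ell=0$.

Each of the hypotheses $\alpha'_t\to0$ and $\alpha_t\to0$ implies $\alpha_{t+s}-\alpha_t\to0$, and thus \eqref{eq:slow} by uniform continuity. In the second case $\rho_t\to\mu$ as well. This proves items \eqref{it:weak} and \eqref{it:strong}.

Conversely, if $\nu_t-\rho_t\to0$, then $\nu_{t+s}-\nu_t=\int_t^{t+s}(\nu_v-\rho_v)M_v\,dv\to0$, and \eqref{eq:slow} follows. \qed

\subsection{Proof of Proposition \ref{prop:counter}}\label{subsec:counter}

The quantity $a_t=\mcH_{\alpha_t}(1)$ lies in $[1,2]$ and increases with $t$. The jump rates are $M_t(1,0)=1$ and $M_t(0,1)=e^{-a_t}$. So $\lambda_t=1+e^{-a_t}\ge1$, which gives \eqref{eq:gap}.

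Since $\rho_t(1)=1/(1+e^{a_t})$ decreases, the difference $z_t=P_{0,t}(1,1)-\rho_t(1)$ satisfies
$$z_0>0,\qquad z'_t=-\lambda_tz_t-\rho'_t(1)\ge-\lambda_tz_t.$$
Thus $z_t>0$ for all $t$. On $[1,2]$ the derivative of $a\mapsto1/(1+e^a)$ is at most $-e^2/(1+e^2)^2<-1/10$. Using $\alpha_t\le1$, we conclude that
$$d(t)\ge\rho_t(1)-\mu(1)\ge\frac{2-a_t}{10}=\frac1{10}\int_0^1\frac{\alpha_tv^2}{1+\alpha_tv^2}\,dv\ge\frac{\alpha_t}{60}.$$
In particular $d(t)\le\varepsilon$ forces $\beta_t\ge1/(60\varepsilon)$, which by \eqref{eq:schedule} is the bound on $t_{mix}(\varepsilon)$. \qed

\begin{rk}[Where the original argument fails]
Section 5.3 of \citet{CZ21} differentiates $\rho_t((g_t-\mu/\rho_t)^2)$, where $g_t=P_{0,t}(x,\cdot)/\rho_t$. The contribution of the generator to this derivative is $2\rho_t(g_tM_tg_t)-2\mu(M_tg_t)$. The second term is dropped there, although $\mu$ is not stationary for $M_t$.
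\end{rk}

\subsection{Proof of Theorem \ref{thm:corrected}}\label{subsec:corrected}

Like \citet{CZ21}, we use the $\ell^2$ method of \citet{HS88} and \citet{DM94}, but we do not center at $\mu$. For $f(x)=x^2$ we have
$$\mcH_{1/\beta}(x)=\min\{\mcH(x),c\}-\mcH_{\min}+\int_0^{(\mcH(x)-c)_+}\frac{\beta}{\beta+v^2}\,dv,$$
so that for $\beta\ge1$,
\begin{equation}\label{eq:quad}
0\le\mcH_{1/\beta}\le\delta+\frac\pi2\sqrt\beta,\qquad 0\le\partial_\beta\mcH_{1/\beta}\le\int_0^\infty\frac{v^2\,dv}{(\beta+v^2)^2}=\frac{\pi}{4\sqrt\beta}\le1.
\end{equation}
As $\partial_\beta\ln\mu_{1/\beta}=\mu_{1/\beta}(\partial_\beta\mcH_{1/\beta})-\partial_\beta\mcH_{1/\beta}$, it follows that $|\rho'_t|\le\beta'_t\rho_t$.

Put $k_t=1/B_t$, so that $k_t\ge\mcM\ge15\ln2>3\pi$. From $\beta'_t=\frac{2K}{3\mcM}e^{-3\pi\beta_t/2}$, from \eqref{eq:gap} and from the definition of $B_t$,
\begin{equation}\label{eq:k}
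2\lambda_t\ge3k_t\beta'_t,\qquad -(B_t^2)'\le3\pi\beta'_tB_t^2\le\beta'_t/k_t.
\end{equation}

We prove items \eqref{it:merge} and \eqref{it:track} together. For the first, let $r_t=P_{0,t}(x,\cdot)-P_{0,t}(y,\cdot)$ and $\theta=0$. For the second, let $r_t=P_{0,t}(x,\cdot)-\rho_t$ and $\theta=1$. In both cases $r'_t=r_tM_t-\theta\rho'_t$. Set $g_t=r_t/\rho_t$ and $u_t=\rho_t(g_t^2)$. Then $\rho_t(g_t)=0$, and reversibility gives $(r_tM_t)/\rho_t=M_tg_t$. Hence
\begin{align*}
u'_t&=2\rho_t(g_tM_tg_t)-2\theta\rho'_t(g_t)-\rho'_t(g_t^2)\\
&\le\beta'_t\big(-3k_tu_t+2\theta\sqrt{u_t}+u_t\big)\le\beta'_t\big(-2k_tu_t+2\theta/k_t\big),
\end{align*}
where the last step uses $2\theta\sqrt{u_t}\le k_tu_t/2+2\theta/k_t$ and $u_t\le k_tu_t/2$. Combining this with the second part of \eqref{eq:k} yields
$$(u_t-2\theta B_t^2)'\le-2k_t\beta'_t\,(u_t-2\theta B_t^2).$$
Since $k_t\ge\mcM$ and $\beta_0=1$, integration gives
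$$u_t-2\theta B_t^2\le u_0\exp\Big(-2\int_0^tk_s\beta'_s\,ds\Big)\le u_0e^{-2\mcM(\beta_t-1)}.$$
By \eqref{eq:quad}, $u_0\le2/\min_z\rho_0(z)\le2|\mcX|e^{\delta+\pi/2}$. The Cauchy-Schwarz inequality and $e^{\pi/4}/\sqrt2<2$ now give
$$\tv{r_t}\le\tfrac12\sqrt{u_t}\le A_t+\theta B_t.$$
Each of $\ln2$, $\delta$ and $\ln|\mcX|$ is at most $\mcM/15$, so $A_t\le e^{\mcM(2-\beta_t)}$. This is at most $\varepsilon$ once $pt\ge e^{3\pi}\varepsilon^{-3\pi/(2\mcM)}$. Items \eqref{it:merge} and \eqref{it:track} follow.

Next, we prove item \eqref{it:rate}. The function $G$ vanishes at a minimizer of $\mcH$ and is positive at a maximizer, so $\kappa>0$. As $\alpha\to0$,
$$\mcH_\alpha=\mcH-\mcH_{\min}-\alpha G+\mathcal{O}(\alpha^2),\qquad \mu_\alpha/\mu=1+\alpha(G-\mu(G))+\mathcal{O}(\alpha^2).$$
Thus $\tv{\rho_t-\mu}\sim\kappa/\beta_t$. Since $A_t+B_t=o(1/\beta_t)$, item \eqref{it:track} gives $d(t)\sim\kappa/\beta_t\sim3\pi\kappa/(2\ln t)$.

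The matrix $P_{0,t}$ is invertible, being the fundamental matrix of a linear differential equation. Its rows therefore cannot all equal $\mu$, and the continuous function $d$ never vanishes. Consequently $t_{mix}(\varepsilon)\to\infty$ as $\varepsilon\to0$, and $d(t_{mix}(\varepsilon))=\varepsilon$ for $\varepsilon<d(0)$. Substituting $t=t_{mix}(\varepsilon)$ in the asymptotics of $d$ completes the proof. \qed

\section{Applications}\label{sec:apps}

Theorem \ref{thm:corrected}\eqref{it:rate} concerns a fixed model and $\varepsilon\to0$. It leaves open whether the spin systems of \citet[Section 6]{CZ21} mix rapidly when $\varepsilon$ is fixed and the system grows. We show that they do not.

Let $(V,E)$ be a $\Delta$-regular graph on $N$ vertices, each carrying one of $q\ge2$ spin values. For a configuration $\sigma$, let $S(\sigma)$ count the edges whose endpoints have equal spins. Up to an additive constant, each of the three Hamiltonians has the form $\mcH=-JS+R$ with $J>0$:
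\begin{itemize}
\item the Ising model on the $n$-dimensional hypercube, with spins $\pm1$, $R(\sigma)=-\frac h2\sum_v\sigma(v)$, $N=2^n$ and $\Delta=n$;
\item the same model on the complete graph, with $N=n$ and $\Delta=n-1$;
\item the $q$-state Potts model on $(\mathbb{Z}/n\mathbb{Z})^2$, $n\ge3$, with $R=0$, $N=n^2$ and $\Delta=4$.
\end{itemize}
The parameters $J$, $h$ and $q$ do not depend on $n$.

\begin{theorem}[Torpid mixing under the logarithmic schedule]\label{thm:spin}
Fix $\delta\ge0$ and $\varepsilon\in(0,1)$. In any of these models, take $f(x)=x^2$, $c=\mcH_{\min}+\delta$, any symmetric irreducible $Q$, and the schedule \eqref{eq:schedule} with any $p=p(n)>0$. There is $b=b(J,q)>0$ such that, for all large $n$,
$$t_{mix}(\varepsilon)\ge p^{-1}e^{bN^2}.$$
\end{theorem}

In all three applications \citet{CZ21} take $K\le2$, so that $p=\pi K/\mcM\le1$. Their upper bounds, which are polynomial in $N$, are therefore incorrect.

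\subsection{Proof of Theorem \ref{thm:spin}}

Let $U$ be the uniform distribution on $\mcX$. We first show that a chain started from $U$ cannot concentrate while the landscape is flat. The proof uses invariant measures scaled to increase with time. This device comes from the theory of non-decreasing environments; see \citet{M24} and the references given there.

\begin{lemma}\label{lem:flat}
For a non-increasing $C^1$ schedule and any $\Gamma\subseteq\mcX$,
$$d(t)\ge\mu(\Gamma)-U(\Gamma)\exp\Big(\max_x\mcH_{\alpha_t}(x)\Big).$$
\end{lemma}

\begin{proof}
Define
$$w_s(x)=\exp\bigg(\int_{\mcH(x)}^{\mcH_{\max}}\frac{dv}{1+\alpha_sf((v-c)_+)}\bigg).$$
This vector is proportional to $\rho_s$, is at least $1$, and is non-decreasing in $s$. Since $w_sM_s=0$, the backward equation gives $\partial_s(w_sP_{s,t})=w'_sP_{s,t}\ge0$. Hence
$$\sum_xP_{0,t}(x,y)\le(w_0P_{0,t})(y)\le w_t(y)\le\exp\Big(\max_x\mcH_{\alpha_t}(x)\Big).$$
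Summing over $y\in\Gamma$ and dividing by $|\mcX|$, we find a state $x$ with $P_{0,t}(x,\Gamma)\le U(\Gamma)\exp(\max\mcH_{\alpha_t})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spin}]
Define $\eta$ by $1+(e^J-1)/q=e^{J(1/q+2\eta)}$. Strict convexity of the exponential gives $\eta>0$. Let
$$\Gamma=\{\sigma:\ S(\sigma)\ge(1/q+\eta)|E|\}.$$

First, we show that $\mu(\Gamma)\to1$. For $F\subseteq E$, the number $m(F)$ of components of $(V,F)$ is at least $N-|F|$. Expanding $e^{JS}=\prod_{vw\in E}\big(1+(e^J-1)\mathbf{1}_{\{\sigma(v)=\sigma(w)\}}\big)$ as in \citet{FK72}, we obtain
$$U(e^{JS})=\sum_{F\subseteq E}(e^J-1)^{|F|}q^{m(F)-N}\ge\Big(1+\frac{e^J-1}{q}\Big)^{|E|}=e^{J(1/q+2\eta)|E|}.$$
In each model $\max R-\min R=o(|E|)$, and so
$$\mu(\mcX\setminus\Gamma)\le e^{\max R-\min R}\,\frac{e^{J(1/q+\eta)|E|}}{U(e^{JS})}\le e^{-J\eta|E|+o(|E|)}\to0.$$

Next, we bound $U(\Gamma)$. The inequality of \citet{McD89} states that a function of $N$ independent variables, which changes by at most $\Delta$ when one variable is changed, exceeds its mean by at least $a>0$ with probability at most $e^{-2a^2/(N\Delta^2)}$. Under $U$, the function $S$ is of this kind and has mean $|E|/q$. Taking $a=\eta|E|=\eta N\Delta/2$ gives $U(\Gamma)\le e^{-\eta^2N/2}$.

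Finally, consider all $t$ with $\sqrt{\beta_t}\le\eta^2N/(2\pi)$. For such $t$, Lemma \ref{lem:flat} and the first bound in \eqref{eq:quad} give
$$d(t)\ge\mu(\Gamma)-e^{\delta-\eta^2N/4},$$
and the right side exceeds $\varepsilon$ for large $n$. By \eqref{eq:schedule},
$$e^{3\pi/2}+p\,t_{mix}(\varepsilon)\ge\exp\Big(\frac{3\eta^4N^2}{8\pi}\Big).$$
As $3/(8\pi)>1/10$, the theorem follows with $b=\eta^4/10$.
\end{proof}

\end{document}
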